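# When Does a Private Generative Bootstrap Account for Its Own Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private interval should reflect the noise added for privacy as well as the sampling error. The Private Generative Bayesian Bootstrap of Sohn and Ročková trains a network with noisy gradients to imitate a non-private posterior. Nothing in its objective refers to that noise, yet its intervals widen as the budget shrinks. We determine when they widen by the right amount. We derive the limit law of the trained generator, allowing the privacy error to dominate. After short training, this law is a rescaled copy of the non-private one if and only if the generator's kernel is linear and the step size is constant. That design gives asymptotically exact Student intervals without estimating a Hessian or using the noise scale. Adding a redundant output bias can lower their coverage from 95% to 35%. Long training behaves differently. Consider networks with rectified power activations and an input skip connection, of any depth and width and from any initialization. At a random stopping time their law approaches that of the linear generator, so without an output bias they calibrate themselves. The proof needs no Polyak–Łojasiewicz condition and no assumption on the trajectory.

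## 1 Introduction

Differential privacy adds a second source of error to an estimate, and private uncertainty quantification has to deal with it. Existing methods take three routes.

- **Neglect the noise asymptotically.** General resampling schemes prove coverage when the privacy error is of smaller order than the sampling error (Chadha et al., 2024; Dette and Graw, 2025; Shoham et al., 2025; Pandey et al., 2026).
- **Correct for it explicitly.** This is done by simulation under a parametric model (Ferrando et al., 2022), by deconvolution (Wang et al., 2025), or with privately estimated Hessians and covariances (Avella-Medina et al., 2023; Xia et al., 2025).
- **Recover it from the optimization trajectory** (Jälkö et al., 2022; Alrawajfeh et al., 2024; Xia et al., 2025).

The Private Generative Bayesian Bootstrap (PGBB) of Sohn and Ročková (2026) makes no correction. It splits the data into $S$ blocks and learns, by noisy gradient descent, a map from Dirichlet block weights to the weighted risk minimizer. Their theory treats the noise as an approximation error and gives no coverage statement for the trained map.

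Their experiments suggest that the noise does more. In their Table S2 ($n=10^4$, contaminated errors), lowering $\epsilon$ from 4 to 1 raises the mean absolute error from 0.0098 to 0.0142. The interval width grows from 0.058 to 0.104, and coverage stays above 95%. In their Census application at $\epsilon=1$, however, the intervals for the return to schooling contain the non-private fit only about 70% of the time. This raises the question in our title.

The mechanism we find is a cancellation. The noise and the restoring force pass through the same Jacobian, so a direction that receives more noise is damped more strongly in the same proportion. In equilibrium, every column of the output layer carries an independent copy of the same error. When the columns correspond to blocks, this error has the same structure as sampling error, and the bootstrap reports both.

The paper makes three contributions. First, Section 3.1 gives the limit law of the trained generator for any ratio of privacy error to sampling error. Second, Section 3.2 characterizes the designs whose limit is a rescaled non-private bootstrap, and Section 3.3 finds the direction of the coverage error for several others. Third, Section 4 proves a global limit theorem for fully trained deep generators. To our knowledge, these are the first coverage results for a privately trained generative bootstrap. Proofs are in the Supplementary Material (SM).

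The tools come largely from work on label noise, which has the same form as the PGBB noise. Local Ornstein–Uhlenbeck approximation is classical (Pflug, 1986). Its isotropic equilibrium under label noise, and the resulting slow drift toward flat minima, are due to Blanc et al. (2020); see also Wei and Schwab (2019) and Damian et al. (2021). Li et al. (2022) describe this drift near a manifold of minimizers with constant Hessian rank, an assumption that fails as hidden units vanish. Global results exist for linear and two-layer networks (HaoChen et al., 2021; Li et al., 2022; Gatmiry et al., 2024), and Chen et al. (2023) study local attraction to subnetworks. Our global argument combines a fluctuation–dissipation identity (Yaida, 2019; Ziyin et al., 2023) with quasi-homogeneous scaling (Kunin et al., 2023). Its new ingredient is a lower bound on the equilibrium loss that holds at degenerate points, and whose slack controls the law of the generator.

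## 2 The Generator and Its Intervals

### 2.1 Blocked Bootstrap

Let $X_1,\dots,X_n$ be i.i.d. random vectors. They are partitioned, independently of their values, into $S\ge2$ blocks $I_1,\dots,I_S$ of size $n/S$. For $u$ in the probability simplex $\mathbb S\subset\mathbb R^S$, put
$$L(\theta;u)=\frac Sn\sum_{s=1}^Su_s\sum_{i\in I_s}l(\theta,X_i),\qquad\theta\in\mathbb R^d .$$
We write $\mathbb E_u$ for expectation over $u\sim\mathrm{Dirichlet}(\gamma\mathbf 1_S)$. The quantities $S$, $d$ and $\gamma>0$ are fixed, and the following conditions hold throughout.

**(A1)** Each $l(\cdot,x)$ is convex and twice differentiable. Its gradient, its Hessian and the Lipschitz constant of its Hessian are bounded, uniformly in $x$.

**(A2)** $\mathbb E\nabla l(\theta^\star,X)=0$, and the matrices $H=\mathbb E\nabla^2l(\theta^\star,X)$ and $\Sigma=\mathrm{Cov}\,\nabla l(\theta^\star,X)$ are positive definite.

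Let $\Xi_n$ be the $d\times S$ matrix with columns $-\frac SnH^{-1}\sum_{i\in I_s}\nabla l(\theta^\star,X_i)$. The minimizer of $L(\cdot\,;u)$ has the usual linearization $\hat\theta(u)=\theta^\star+\Xi_nu$. Moreover $\sqrt{n/S}\,\Xi_n\Rightarrow\Xi$, where the columns of $\Xi$ are i.i.d. $\mathcal N(0,\Omega)$ with $\Omega=H^{-1}\Sigma H^{-1}$. The non-private blocked bootstrap therefore has the limit $u\mapsto\Xi u$.

### 2.2 Noisy Training

As in the implementation of Sohn and Ročková, the output layer sees both the input and the last hidden layer:
$$G_\phi(u)=WPu+Vh_\psi(u),\qquad\phi=(W,V,\psi).$$
The network is fixed, and its output is not clipped. The map $h_\psi(u)$ is continuous, and it is locally Lipschitz in $\psi$ uniformly in $u$. We write $J_\phi(u)$ for the Jacobian in $\phi$, using any locally bounded version of $\partial_\psi h_\psi$ at kinks.

The fixed positive definite matrix $P$ encodes an output bias. Without one, $P=I$. With one, $P=(I+\mathbf 1\mathbf 1^\top)^{1/2}$. Indeed $W'u+\beta=(W'+\beta\mathbf 1^\top)u$ on $\mathbb S$, and a gradient step with output gradient $g$ changes both $W'+\beta\mathbf 1^\top$ and $WP$ by $-\eta gu^\top(I+\mathbf 1\mathbf 1^\top)$. We call $G(u)=Wu$ the *linear generator*.

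With one Monte Carlo draw per step, and after rescaling by the sampling rate $q\in(0,1]$, the PGBB update is
$$\phi^{(t+1)}=\phi^{(t)}-\eta_tJ_{\phi^{(t)}}(u^{(t)})^\top(g_t+\sigma Z_t),\qquad t=0,\dots,T-1.$$
Here $u^{(t)}$ is a fresh Dirichlet draw and $Z_t\sim\mathcal N(0,I_d)$. The vector $g_t$ is the unbiased estimate of $\nabla_\theta L(G_{\phi^{(t)}}(u^{(t)});u^{(t)})$ from a Poisson subsample of fixed rate $q$.

The step sizes are $\eta_t=\eta\,\omega(s_t)$, where $s_t=\sum_{t<j<T}\eta_j$ is the remaining training time. The profile $\omega$ is continuous, bounded and bounded away from zero, with $\omega(0)=1$. Constant steps correspond to $\omega\equiv1$, and decaying steps to increasing $\omega$. Define the training time, the temperature and the error scale by
$$\tau=\sum_{t<T}\eta_t,\qquad\nu=\frac{\eta\sigma^2}2,\qquad r^2=\nu+\frac Sn .$$
As $n\to\infty$, we assume that $\eta\to0$, $\nu\to0$ and $\nu/r^2\to b\in[0,1]$. Privacy noise is negligible when $b=0$ and dominant when $b=1$. The initial point $\phi^{(0)}$ may depend on the data through a private pilot. It is independent of the training randomness and converges in probability to a fixed $\phi_0$.

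The results hold whichever accountant sets $\sigma$. For example, if $q=1$ and $\|\nabla l\|\le C$, then $\sigma=2CS\sqrt T/(n\mu)$ makes training $\mu$-GDP by composition of Gaussian mechanisms (Dong et al., 2022). Theorem 2.1 of Sohn and Ročková gives the same order with $\mu=\epsilon/\sqrt{\log(1/\delta)}$. In both cases
$$\nu\asymp\tau/(n\mu)^2.\tag{1}$$

### 2.3 Two Intervals

Fix a unit contrast $\mathbf c$. The *percentile interval* lies between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\mathbf c^\top G(u)$. For fixed $S$ it need not be exact even without privacy, since all $S$ block estimates can fall on one side of the truth.

We therefore also use a Student version. Regress the generator on its input to obtain $(\beta_1,\dots,\beta_S)=\mathbb E_u[G(u)u^\top](\mathbb E_uuu^\top)^{-1}$. The *Student interval* is the ordinary one-sample $t$ interval computed from $\mathbf c^\top\beta_1,\dots,\mathbf c^\top\beta_S$, as in Ibragimov and Müller (2010). We denote its critical value by $t^\ast$. For the linear generator at $\gamma=1-2/S>0$, the limit of Sohn and Ročková's calibrated concentration, it equals the posterior mean plus or minus $t^\ast$ posterior standard deviations. Both intervals are post-processing.

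## 3 Coverage after Short Training

### 3.1 Limit Law

Let $f(u)=(Pu,h_{\psi_0}(u))$ be the initial feature vector. Set $M=\mathbb E_uff^\top$ and $k(u,u')=\langle f(u),f(u')\rangle$.

**Theorem 3.1.** *Suppose that $\tau/\log(1/r)\to\infty$ and that one of the following holds.*

*(a) The hidden layers are absent or frozen at $\psi_0$, and $r^2\tau=O(1)$.*

*(b) All layers are trained, the coordinates of $f$ are linearly independent, $G_{\phi_0}\equiv\theta^\star$, and $r^2\tau\to0$.*

*Then, in $C(\mathbb S;\mathbb R^d)$,*
$$\frac{G_{\phi^{(T)}}(u)-\theta^\star}{r}\ \Rightarrow\ \sqrt{1-b}\;\Xi u+\sqrt b\;Nf(u),$$
*where $N$ is a centered Gaussian matrix, independent of $\Xi$, with*
$$\mathrm{Cov}(\mathrm{vec}\,N)=2\int_0^\infty\omega(s)\,(M\otimes I_d)\,e^{-2sM\otimes H}\,ds.$$
*If $\omega\equiv1$, the columns of $N$ may be taken i.i.d. $\mathcal N(0,H^{-1})$.*

Case (a) allows any starting point, and case (b) starts the output layer at a consistent pilot. Both allow ReLU activations. With constant steps, the limit in direction $\mathbf c$ has covariance proportional to
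$$(1-w)\langle u,u'\rangle+w\,k(u,u'),\qquad w=\frac{b\,\mathbf c^\top H^{-1}\mathbf c}{(1-b)\,\mathbf c^\top\Omega\mathbf c+b\,\mathbf c^\top H^{-1}\mathbf c}.\tag{2}$$
Sampling error enters through the linear kernel, while privacy error enters through the kernel of the network.

### 3.2 Self-Calibrating Designs

Call the pair $(f,\omega)$ *self-calibrating* if, for all $H$, $\Sigma$, $b$ and $\mathbf c$, the limit in direction $\mathbf c$ has covariance proportional to $\langle u,u'\rangle$. The private generator is then a rescaled non-private bootstrap. Both intervals keep their non-private limiting coverage at every noise level.

**Theorem 3.2.** *The pair $(f,\omega)$ is self-calibrating if and only if $k(u,u')$ is a constant multiple of $\langle u,u'\rangle$ and $\omega\equiv1$.*

**Corollary 3.1.** *Under Theorem 3.1(a), the following hold for every $b$.*

*(i) For the linear generator with constant steps, the Student interval has limiting coverage $1-\alpha$. If $S>d$, so does Hotelling's ellipsoid computed from $\beta_1,\dots,\beta_S$.*

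*(ii) For the linear generator with nondecreasing $\omega$, the Student interval has limiting coverage at least $1-\alpha$.*

*(iii) For the generator $Wu+\beta$ with constant steps, the Student interval has limiting coverage*
$$\mathbb P\big(|t_{S-1}|\le t^\ast/\sqrt{1+Sw}\,\big).\tag{3}$$

Part (i) is available for every budget sequence with $n\mu\to\infty$. Take $\tau=\log^2\min(\sqrt n,n\mu)$. By (1), the conditions of the theorem hold along every subsequence on which $\nu/r^2$ converges. The interval has length $O_P(n^{-1/2}+\sqrt\tau/(n\mu))$.

The generators in (i) and (iii) represent the same functions and have the same privacy guarantee. When privacy noise dominates, however, (3) turns a nominal 95% into about 68% for $S=5$ and 35% for $S=20$. Noise in the bias moves all posterior draws together, so their spread cannot reveal it.

### 3.3 Effect of the Activation

For nonlinear features, the direction of the coverage error can be found at every fixed $S$. Let $k_h(u,u')=\langle h_{\psi_0}(u),h_{\psi_0}(u')\rangle$, and let $\cos(u,u')$ be the cosine of the angle between $u$ and $u'$.

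**Proposition 3.1.** *In Theorem 3.1, let $P=I$ and $\omega\equiv1$. Consider the interval spanned by a fixed number of independent draws of $\mathbf c^\top G(u)$.*

*(i) If $k_h(u,u')\le\cos(u,u')\sqrt{k_h(u,u)k_h(u',u')}$ for all $u,u'$, its limiting coverage is at least the non-private one.*

*(ii) If, for some $a\ge0$, $k_h(u,u')\ge a\langle u,u'\rangle$ with equality when $u=u'$, its limiting coverage is at most the non-private one.*

The limiting coverage is continuous in $k_h$, and the same comparisons hold for infinite-width kernels. A frozen bias-free layer with Gaussian weights and activation $\varsigma$ has the infinite-width kernel $\mathbb E[\varsigma(z^\top u)\varsigma(z^\top u')]$, where $z\sim\mathcal N(0,I)$. Odd activations such as tanh satisfy (i), because their Hermite expansions have no constant term. ReLU satisfies (ii) with $a=1/2$, because $x_+=(x+|x|)/2$. The two activations thus err in opposite directions.

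## 4 Coverage after Long Training

In Theorem 3.1 the hidden layers do not move in the limit. We now let $\nu\tau$ be large and train all layers from an arbitrary point. We impose one structural condition.

**(H)** The derivative $\partial_\psi h_\psi(u)$ is jointly continuous. There are exponents $\kappa_j\in(0,1/2]$ such that, for all $x>0$, multiplying each $\psi_j$ by $x^{\kappa_j}$ multiplies $h_\psi$ by $x^{1/2}$.

Condition (H) holds for the architecture of Sohn and Ročková with activation $x_+^p$, for any $p>1$. To see this, write
$$z^1=U_1u+v_1,\qquad z^j=U_j'(z^{j-1})_+^p+U_ju+v_j,\qquad h_\psi=(z^D)_+^p .$$
Give $U_j$ and $v_j$ the exponent $(2p)^{j-D-1}$, and give $U'_j$ half of it. By induction $z^j$ scales with exponent $(2p)^{j-D-1}$, so $h_\psi$ scales with exponent $1/2$.

We view a generator as a random element of $L^1$ of the Dirichlet law. Let $d_{\rm BL}$ be the largest difference in expectation over 1-Lipschitz functions on this space that are bounded by one. Put $\phi^\star=(\theta^\star\mathbf 1^\top P^{-1},0,0)$.

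**Theorem 4.1.** *Suppose that (H) holds, $\omega\equiv1$, $b>0$ and $\nu\tau\to\lambda\in(0,\infty)$. Let $\hat t$ be independent of everything else and uniform on $\{0,\dots,T-1\}$. Then, for every $\phi_0$,*
$$\limsup_{n\to\infty}\ d_{\rm BL}\left(\frac{G_{\phi^{(\hat t)}}(u)-\theta^\star}{r},\ \big(\sqrt{1-b}\;\Xi+\sqrt b\;NP\big)u\right)\le\frac{C\,\|\phi_0-\phi^\star\|}{\sqrt\lambda}.$$
*Here $N$ is independent of $\Xi$ and has $S$ i.i.d. $\mathcal N(0,H^{-1})$ columns. The constant $C$ depends only on $H$, $P$, $S$ and $\gamma$.*

The approximating law contains no trace of the hidden layers. Depth and width enter the bound only through the norm of the initial point.

**Corollary 4.1.** *Under Theorem 4.1, the coverage of the Student interval is asymptotically within $O(\lambda^{-1/4})$ of $1-\alpha$ if the network has no output bias, and within $O(\lambda^{-1/4})$ of (3) if it has one. Without an output bias, the coverage of the percentile interval tends to its non-private limit as $n\to\infty$ and then $\lambda\to\infty$.*

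**Remark 4.1.** The time scale $1/\nu$ cannot be shortened in general. By Theorem 3.1(b), hidden features can remain in the limit when $\nu\tau\to0$. By (1), the transition occurs at $\tau\asymp n\mu$, and $\nu\tau\asymp(n\nu\mu)^2$. At a fixed budget, therefore, $\lambda$ is large exactly when privacy noise dominates.

The proof compares two accounts of the same quantity. Roughly, scaling shows that the long-run loss can be at most the noise injected into $W$ plus *half* the noise injected into the other parameters. A local calculation shows that the loss is at least the *whole* of the injected noise. The two are compatible only if the other parameters stop affecting the output and $W$ is in equilibrium.

## 5 Discussion

A private generative bootstrap can account for its own noise, but whether it does is decided by choices that leave its function class and privacy guarantee unchanged. The results support keeping the input skip connection, omitting the output bias, holding the step size constant, and using Student quantiles.

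The analysis has limits. It is asymptotic with $S$, $d$ and the network fixed, and we report no simulations. It treats the gradient update in Sohn and Ročková's theory. Their experiments use Adam, so we do not claim to predict their tables. Theorem 4.1 uses a random stopping time and does not cover ReLU itself ($p=1$). Finally, calibration does not imply efficiency. By (1), the privacy variance grows with $\tau$, so the linear generator reaches the calibrated law at a lower noise level than a deep one trained as in Section 4.

---

# Supplementary Material

## S1 Common Notation and Lemmas

**Conditioning.** Let $\delta_n=\sup_u\|\nabla^2L(\theta^\star;u)-H\|$. Then $(\sqrt{n/S}\,\Xi_n,\delta_n,\phi^{(0)})\Rightarrow(\Xi,0,\phi_0)$, and by Skorokhod's representation we may assume that this convergence is almost sure. We condition on the data, the partition and $\phi^{(0)}$, so that $\Xi_n/r\to\sqrt{1-b}\,\Xi$. It then suffices to study the conditional law of $y_\phi/r$, where
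$$y_\phi(u)=G_\phi(u)-\hat\theta(u).$$
The unconditional statements follow by bounded convergence. For Theorem 4.1 they follow from the convexity of $d_{\rm BL}$ and the reverse Fatou lemma. Constants $c,C>0$ may change from line to line, and inequalities are asserted for large $n$.

**Basic bounds.** For $y\in\mathbb R^d$, put
$$\chi(y)=\min(\|y\|^2,\|y\|),\qquad\bar g(y,u)=\nabla_\theta L(\hat\theta(u)+y;u),\qquad\mathcal D(y,u)=\langle y,\bar g(y,u)-\bar g(0,u)\rangle .$$
By (A1), the Hessian of $L$ at $\hat\theta(u)+y$ is bounded, positive semidefinite, and within $o(1)+C\|y\|$ of $H$. Also $\nabla L(\theta^\star;u)=-H\Xi_nu$. Integrating along segments gives $\bar g(0,u)=o(r)$ and, uniformly in $(y,u)$,
$$\|\bar g(y,u)-Hy\|\le o(r)+o(1)\|y\|+C\chi(y),\tag{S1}$$
$$\mathcal D(y,u)\ge c\chi(y),\qquad\mathcal D(y,u)\ge(1-o(1)-C\|y\|)\,y^\top Hy.\tag{S2}$$
We also use the elementary inequalities
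$$r\|y\|\le r^2+\chi(y),\qquad\chi(y+y')\le4\chi(y)+4\chi(y').\tag{S3}$$

Define
$$\mathcal E(\phi)=\mathbb E_u\mathcal D(y_\phi(u),u),\qquad B_\phi=\mathbb E_uJ_\phi^\top J_\phi,\qquad\hat\phi=\big((\theta^\star\mathbf 1^\top+\Xi_n)P^{-1},0,0\big).$$
Let $\mathcal F_t$ be the history before step $t$. A subscript $t$ on a function of $\phi$ means evaluation at $\phi^{(t)}$. The function $\bar g$ is bounded and Lipschitz, and Poisson subsampling adds variance at most $CS/(qn)$. Hence
$$\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le C(\mathcal E_t+r^2).\tag{S4}$$

**Lemma S1.** *Let $\Lambda$ be a nonnegative diagonal matrix with $J_\phi\Lambda(\phi-\hat\phi)=y_\phi$ for all $\phi$. Put $Q(\phi)=\frac12(\phi-\hat\phi)^\top\Lambda(\phi-\hat\phi)$. Uniformly for $\phi^{(t)}$ in a compact set,*
$$\mathbb E[Q_{t+1}-Q_t\mid\mathcal F_t]\le\eta_t\big\{-(1-o(1))\mathcal E_t+\nu\,\omega(s_t)\,\mathrm{tr}(\Lambda B_t)+o(r^2)\big\}.$$

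*Proof.* Expand the quadratic $Q$. The first-order term has conditional mean
$$-\eta_t\mathbb E_u\langle y_t,\bar g(y_t,u)\rangle\le\eta_t\{-\mathcal E_t+o(r)\,\mathbb E_u\|y_t\|\}.$$
By (S2) and (S3), $o(r)\,\mathbb E_u\|y_t\|=o(1)(r^2+\mathcal E_t)$. In the second-order term, the product of $g_t$ and $Z_t$ has mean zero. The Gaussian part contributes $\frac12\eta_t^2\sigma^2\,\mathrm{tr}(\Lambda B_t)=\eta_t\nu\,\omega(s_t)\,\mathrm{tr}(\Lambda B_t)$. By (S4), the remaining part is at most $C\eta_t^2(\mathcal E_t+r^2)$. ∎

Call $\bar\phi$ *regular* if, as $\phi,\phi'\to\bar\phi$ and uniformly in $u$,
$$J_\phi\to J_{\bar\phi},\qquad G_\phi-G_{\phi'}=J_{\bar\phi}(\phi-\phi')+o(\|\phi-\phi'\|).$$
Under (H) every point is regular. Without (H), every point with $V=0$ is regular, because $h_\psi$ is locally Lipschitz.

A *window of length $\ell$* consists of the last $m$ steps, where $m$ is the least number for which their sizes sum to at least $\ell$. When $\omega\equiv1$, any $m$ consecutive steps have the same transition law.

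**Lemma S2.** *Fix $\ell$ and a regular point $\bar\phi$. Write $\bar J=J_{\bar\phi}$, $B=B_{\bar\phi}$ and $A=\mathbb E_u\bar J^\top H\bar J$. Run a window of length $\ell$ from deterministic points $\phi_n\to\bar\phi$ with $\mathcal E(\phi_n)=O(r^2)$. The end point $\phi'_n$ satisfies*
$$\frac{\phi'_n-\phi_n}{r}=-\int_0^\ell e^{-sA}a_n\,ds+\zeta_n+o_P(1),$$
*where $a_n=\mathbb E_u\bar J^\top Hy_{\phi_n}/r=O(1)$. The vector $\zeta_n$ does not depend on $\phi_n$, and*
$$\zeta_n\Rightarrow\mathcal N(0,b\Gamma_\ell),\qquad\Gamma_\ell=2\int_0^\ell\omega(s)e^{-sA}Be^{-sA}\,ds.$$

*Proof.* By (S2) and (S3), $\mathbb E_u\|y_{\phi_n}\|=O(r)$, which bounds $a_n$. Put $x_t=(\phi^{(t)}-\phi_n)/r$ and fix $R$. While $\|x_t\|\le R$, regularity gives $J_t=\bar J+o(1)$ and $y_t=y_{\phi_n}+r\bar Jx_t+o(r)$. Hence $\mathbb E_u\chi(y_t)=O(r^2)$ and $\mathbb E_u\|y_t\|=O(r)$. Since $\mathcal D\le C\chi$, also $\mathcal E_t=O(r^2)$. By (S1),
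$$\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]=-\eta_t(Ax_t+a_n+o(1)).$$

Compare $x_t$ with the recursion
$$x'_{t+1}=x'_t-\eta_t(Ax'_t+a_n)-(\eta_t\sigma/r)\,\bar J(u^{(t)})^\top Z_t,$$
started at zero. Note that $(\eta_t\sigma/r)^2=2\eta_t\omega(s_t)\nu/r^2=O(\eta_t)$. The martingale part of $x_t-x'_t$ has two sources. The gradient $g_t$ contributes variance $O(\eta_t^2)$ per step, by (S4). The difference $J_t-\bar J$ contributes $o(\eta_t)$ per step. Both totals over the window tend to zero.

Doob's and Grönwall's inequalities now give $\max_t\|x_t-x'_t\|=o_P(1)$, up to and including the first exit of $x_t$ from the ball of radius $R$. The same inequalities give $\max_t\|x'_t\|=O_P(1)$. The exit probability is therefore arbitrarily small for large $R$, and $x_t-x'_t=o_P(1)$ throughout the window.

Finally, solve the linear recursion, using $\prod_{j>t}(I-\eta_jA)=e^{-s_tA}+o(1)$. Its deterministic part is a Riemann sum for the stated integral. Its random part $\zeta_n$ is a sum of $O(1/\eta)$ independent centered vectors with fourth moments $O(\eta^2)$, and its covariance tends to $b\Gamma_\ell$. Lyapunov's central limit theorem applies. ∎

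## S2 Proofs for Section 3

### Proof of Theorem 3.1

Write $\Theta=(W,V)$ and $f_\psi=(Pu,h_\psi)$, so that $y_\phi=(\Theta-\hat\Theta)f_\psi$. In case (a), the part of $\Theta$ acting on the null space of $M$ neither moves nor affects the output. We discard it, so that $M\succ0$ in both cases.

**Localization.** Apply Lemma S1 with $\Lambda$ the projection onto $\Theta$, so that $Q=\frac12\|\Theta-\hat\Theta\|_F^2$. Choose $\varepsilon$ such that $\mathbb E_uf_\psi f_\psi^\top\succeq M/2$ when $\|\psi-\psi_0\|\le\varepsilon$. Let $T_R$ be the first time that $Q_t>R$ or $\|\psi^{(t)}-\psi_0\|>\varepsilon$.

Before $T_R$ the function $y_t$ is bounded, so $cQ_t\le\mathcal E_t\le CQ_t$. Therefore
$$\mathbb E[Q_{t+1}\mid\mathcal F_t]\le(1-c\eta_t)Q_t+C_1\eta_tr^2\quad\text{on }\{t<T_R\},$$
where $C_1$ does not depend on $R$. Summing and iterating give
$$\mathbb EQ_{T\wedge T_R}+c\sum_{t<T}\eta_t\mathbb E[Q_t;t<T_R]\le Q_0+C_1r^2\tau,\tag{S5}$$
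$$\mathbb E[Q_t;t<T_R]\le Q_0\exp\Big(-c\sum_{j<t}\eta_j\Big)+Cr^2.\tag{S6}$$

In case (a), (S5) gives $\mathbb P(T_R\le T)=O(1/R)$.

In case (b), the right side of (S5) tends to zero. Since $\|\partial_\psi G\|\le C\|V\|\le C\sqrt Q$, an increment of $\psi$ before $T_R$ has conditional mean $O(\eta_t(Q_t+r^2))$ and conditional variance $O(\eta_tQ_t)$. By (S5) and Doob's inequality, $\max_{t\le T\wedge T_R}\|\psi^{(t)}-\psi_0\|=o_P(1)$. Together with (S5), this gives $\mathbb P(T_R\le T)\to0$.

In both cases, (S6) and $\tau/\log(1/r)\to\infty$ show that $\Theta-\hat\Theta=O_P(r)$ at the start of the window of length $\ell$. The asymptotic tail bound does not depend on $\ell$.

**The last window.** Lemma S2 holds along every admissible deterministic sequence, so we may apply it conditionally on the start of the window. The limit point is $\bar\phi=(\theta^\star\mathbf 1^\top P^{-1},0,\psi_0)$, which is regular. There $\bar J$ vanishes on the $\psi$ coordinates. On $\mathrm{vec}\,\Theta$ we have $A=M\otimes H$, $B=M\otimes I_d$ and $a_n=A\,\mathrm{vec}(\Theta-\hat\Theta)/r+o_P(1)$. Hence
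$$\mathrm{vec}(\Theta^{(T)}-\hat\Theta)/r=e^{-\ell A}O_P(1)+\zeta_n+o_P(1).$$
Let $n\to\infty$ and then $\ell\to\infty$. Since $A\succ0$ commutes with $B$, we obtain $(\Theta^{(T)}-\hat\Theta)/r\Rightarrow\sqrt b\,N$. Also $f_{\psi^{(T)}}\to f$ uniformly in probability, which proves the limit. When $\omega\equiv1$, the covariance is $BA^{-1}=I\otimes H^{-1}$. ∎

### Proof of Theorem 3.2

Sufficiency follows from (2). For necessity, put $\hat\omega(x)=\int_0^\infty e^{-s}\omega(s/x)\,ds$, which tends to $1$ as $x\to\infty$. Let $(x_j,v_j)$ be the eigenpairs of $H$. Diagonalizing the covariance in Theorem 3.1 gives
$$\mathrm{Cov}\big(\mathbf c^\top Nf(u),\mathbf c^\top Nf(u')\big)=\sum_j\frac{(\mathbf c^\top v_j)^2}{x_j}\,f(u)^\top\hat\omega(2x_jM)f(u'),\tag{S7}$$
with $M$ restricted to its range.

Take $b=1$ and $H=xI$. Self-calibration says that $f(u)^\top\hat\omega(2xM)f(u')$ is proportional to $\langle u,u'\rangle$ for every $x$. Letting $x\to\infty$ gives $k(u,u')=a\langle u,u'\rangle$ for some $a>0$. Thus $f(u)=\sqrt a\,Ou$ for a linear isometry $O$, and $\hat\omega(x\,\mathbb E_uuu^\top)$ is a multiple of the identity for every $x>0$.

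The matrix $\mathbb E_uuu^\top$ has eigenvalue $1/S$ on $\mathbf 1$ and $1/\{S(S\gamma+1)\}$ on $\mathbf 1^\perp$. Hence $\hat\omega(x)=\hat\omega((S\gamma+1)x)$ for all $x$, and iteration gives $\hat\omega\equiv1$. Since $\hat\omega(x)/x$ is the Laplace transform of the continuous function $\omega$, it follows that $\omega\equiv1$. ∎

### Proof of Corollary 3.1

In each case, $(\mathbf c^\top(\beta_s-\theta^\star)/r)_{s\le S}$ converges to a centered Gaussian vector. Its covariance has one eigenvalue $v_\parallel>0$ on $\mathbf 1$ and another, $v_\perp>0$, on $\mathbf 1^\perp$. Its $t$ statistic is therefore distributed as $\sqrt{v_\parallel/v_\perp}\;t_{S-1}$.

In (i), the limiting columns are i.i.d. $\mathcal N(0,(1-b)\Omega+bH^{-1})$, which proves both claims. In (ii), $\hat\omega$ is nonincreasing and $\mathbf 1$ is the top eigenvector of $M$, so (S7) gives $v_\parallel\le v_\perp$. In (iii), (2) shows that the covariance is proportional to $I+w\mathbf 1\mathbf 1^\top$, so $v_\parallel/v_\perp=1+Sw$. ∎

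### Proof of Proposition 3.1

Condition on the weights of the draws. In the limit, the interval misses the target when all coordinates of a centered Gaussian vector have the same sign. By the inequality of Slepian (1962), this probability is nondecreasing in the pairwise correlations.

The non-private correlations are $\cos(u,u')\ge0$. By (2), the private covariance is proportional to $\langle u,u'\rangle+wk_h(u,u')$. In case (i), Cauchy–Schwarz bounds this by
$$\cos(u,u')\,\{\|u\|^2+wk_h(u,u)\}^{1/2}\{\|u'\|^2+wk_h(u',u')\}^{1/2},$$
so the correlations do not increase. In case (ii), the covariance is at least $(1+wa)\langle u,u'\rangle$, with equality on the diagonal, so they do not decrease. ∎

## S3 Proofs for Section 4

Assume the conditions of Theorem 4.1. Split $J_\phi=(J^W,J^{\rm hid}_\phi)$ into the derivative in $W$, which does not depend on $\phi$, and the derivative in $(V,\psi)$. Set
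$$\rho^W=\mathbb E_u\|J^W\|_F^2,\qquad\rho(\phi)=\mathbb E_u\|J_\phi^{\rm hid}\|_F^2,$$
so that $\mathrm{tr}\,B_\phi=\rho^W+\rho(\phi)$. Let $\phi'$ be the end point of a window of length $\ell$ started at $\phi$, and put
$$\Delta(\phi)=d_{\rm BL}\big(y_{\phi'}/r,\ \sqrt b\,NPu\big)\le2.$$

**Lemma S3.** *There are constants $c_1>0$, depending only on $(H,P,S,\gamma)$, and $C_2$, depending also on $\dim\phi$, with the following property. Fix $\ell\ge1$, $K<\infty$ and a compact set. Uniformly over $\phi$ in that set with $\mathcal E(\phi)\le K\nu$,*
$$\mathbb E\min\{\mathcal E(\phi')/\nu,\sqrt\tau\}\ \ge\ \rho^W+\tfrac12\rho(\phi)+c_1\Delta(\phi)^2-C_2/\ell-o(1).$$

*Proof.* It suffices to verify the inequality along a subsequence of an arbitrary admissible sequence $\phi_n$. We may thus assume that $\phi_n\to\bar\phi$. By Lemma S2 and regularity, uniformly in $u$,
$$y_{\phi_n'}/r=z_n+\bar J\zeta_n+o_P(1),\tag{S8}$$
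where $z_n=y_{\phi_n}/r+O(1)$ is a deterministic function.

**Step 1: the loss.** Let $\mathcal U_n=\{u:\|y_{\phi_n}(u)\|\le\sqrt r\}$ and $\tilde z_n=z_n1_{\mathcal U_n}$. We have $\mathbb E_u\chi(y_{\phi_n})=O(r^2)$, and off $\mathcal U_n$ we have $\chi(y_{\phi_n})\ge\sqrt r\,\|y_{\phi_n}\|\ge r$. It follows that the measure of $\mathcal U_n$ tends to one, that $z_n-\tilde z_n\to0$ in $L^1$, and that $\tilde z_n$ is bounded in $L^2$.

Write $\|z\|_H^2=\mathbb E_uz^\top Hz$. Along a further subsequence, $\mathbb E_u\bar J^\top H\tilde z_n$ converges and $\|\tilde z_n\|_H^2\to b\upsilon^2$ for some $\upsilon\ge0$. On $\mathcal U_n$, the function $y_{\phi'_n}$ is uniformly $o_P(1)$. Since $\mathcal D\ge0$ everywhere, (S2) gives
$$\mathcal E(\phi_n')/r^2\ge\|\tilde z_n+\bar J\zeta_n\|_H^2-o_P(1).$$
The right side converges in law to a nonnegative variable with mean $b\upsilon^2+b\,\mathrm{tr}(A\Gamma_\ell)$, because the limit of $\zeta_n$ is centered. Since $B\preceq\|H^{-1}\|A$,
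$$\mathrm{tr}(A\Gamma_\ell)=\mathrm{tr}\,B-\mathrm{tr}(Be^{-2\ell A})\ge\mathrm{tr}\,B-\|H^{-1}\|\,\mathrm{tr}(Ae^{-2\ell A})\ge\mathrm{tr}\,B-\frac{\|H^{-1}\|\dim\phi}{\ell}.$$
No spectral gap is used here. Since $\nu/r^2\to b$ and $\sqrt\tau\to\infty$, Fatou's lemma yields
$$\liminf\mathbb E\min\{\mathcal E(\phi_n')/\nu,\sqrt\tau\}\ge\upsilon^2+\rho^W+\rho(\bar\phi)-\frac{\|H^{-1}\|\dim\phi}{\ell}.\tag{S9}$$

**Step 2: the law.** In this step, constants depend only on $(H,P,S,\gamma)$. Let $x(s)$ solve $dx=-Ax\,ds+\sqrt2B^{1/2}d\mathcal W$ with $x(0)=0$, where $\mathcal W$ is a standard Brownian motion. Then $x(s)\sim\mathcal N(0,\Gamma_s)$. The bound $B\preceq\|H^{-1}\|A$ gives $\Gamma_s\preceq\|H^{-1}\|I$. Writing $x=(x^W,x^{\rm hid})$, we obtain
$$\mathbb E\|\bar J^{\rm hid}x^{\rm hid}(s)\|_{L^2}^2\le\|H^{-1}\|\,\rho(\bar\phi)\qquad\text{for all }s.\tag{S10}$$

Let $M_P=P\,\mathbb E_u[uu^\top]P\succ0$. The $W$ blocks of $A$ and $B$ are $A^W=M_P\otimes H$ and $M_P\otimes I_d$. Let $\tilde x$ have drift $-A^W\tilde x$ and the same noise as $x^W$. Start it independently from its stationary law $\mathcal N(0,I\otimes H^{-1})$, so that $J^W\tilde x(\ell)$ has the law of $NPu$. The noise cancels in the difference:
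$$x^W(\ell)-\tilde x(\ell)=-e^{-\ell A^W}\tilde x(0)-\int_0^\ell e^{-(\ell-s)A^W}\,\mathbb E_u\big[(J^W)^\top H\bar J^{\rm hid}x^{\rm hid}(s)\big]\,ds .$$
By (S10) and $A^W\succ0$,
$$\mathbb E\|\bar Jx(\ell)-J^W\tilde x(\ell)\|_{L^1}\le C\big(\sqrt{\rho(\bar\phi)}+e^{-c\ell}\big).$$
Also $\limsup\|z_n\|_{L^1}\le C\upsilon$. By (S8), therefore,
$$\limsup\Delta(\phi_n)^2\le C_3\{\upsilon^2+\rho(\bar\phi)+1/\ell\}.$$
Take $c_1=1/(2C_3)$ and combine this with (S9) and the continuity of $\rho$. ∎

### Proof of Theorem 4.1

**Scaling identity.** Let $\Lambda$ have entry $1$ on $W$, entry $1/2$ on $V$, and entry $\kappa_j$ on $\psi_j$. By (H), replacing $\phi-\hat\phi$ by $x^\Lambda(\phi-\hat\phi)$ multiplies $y_\phi$ by $x$. Differentiating at $x=1$ gives $J_\phi\Lambda(\phi-\hat\phi)=y_\phi$, so Lemma S1 applies. Moreover,
$$\mathrm{tr}(\Lambda B_\phi)\le\rho^W+\tfrac12\rho(\phi),\qquad\bar Q:=\lim_nQ_0\le\tfrac12\|\phi_0-\phi^\star\|^2.$$

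Let $T_R$ be the first time that $Q_t>R$. Since $\Lambda\succ0$, the iterates before $T_R$ lie in a fixed compact set. For a process $Y_t$, write
$$\langle Y_t\rangle=\frac1T\sum_{t<T}\mathbb E[Y_t;\,t<T_R].$$

**Upper bound on the loss.** Sum Lemma S1 up to $T\wedge T_R$. Since $b>0$, we have $r^2\tau=O(1)$, and so
$$\mathbb EQ_{T\wedge T_R}+(\lambda-o(1))\langle\mathcal E_t/\nu\rangle\le\bar Q+\lambda\langle\rho^W+\tfrac12\rho_t\rangle+o(1).\tag{S11}$$
In particular, $\langle\mathcal E_t/\nu\rangle\le C_R$ and $\langle1\{\mathcal E_t>K\nu\}\rangle\le C_R/K$. Here and below, $C_R$ does not depend on $K$, $\ell$ or $n$.

**Lower bound on the loss.** Put $m=\lceil\ell/\eta\rceil$ and, for the analysis only, continue the chain for $m$ further steps. Let $Y_t=\min\{\mathcal E_t/\nu,\sqrt\tau\}$. On every path,
$$\sum_{t<T\wedge T_R}Y_{t+m}\le\sum_{t<T\wedge T_R}Y_t+m\sqrt\tau,$$
and $m\sqrt\tau/T\sim\ell/\sqrt\tau\to0$. By the Markov property, Lemma S3 applies at each $t<T_R$ with $\mathcal E_t\le K\nu$. Its right side is bounded before $T_R$, so the remaining times cost at most $C_R/K$. Thus
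$$\langle\mathcal E_t/\nu\rangle\ge\langle Y_{t+m}\rangle-o(1)\ge\langle\rho^W+\tfrac12\rho_t+c_1\Delta_t^2\rangle-\frac{C_R}K-\frac{C_2}\ell-o(1).\tag{S12}$$

**Conclusion.** Insert (S12) into (S11). The terms $\langle\rho^W+\frac12\rho_t\rangle$ cancel. Letting $n\to\infty$ and then $K\to\infty$ leaves
$$\limsup_n\big\{\mathbb EQ_{T\wedge T_R}+c_1\lambda\langle\Delta_t^2\rangle\big\}\le\bar Q+\lambda C_2/\ell .$$
This bounds $\langle\Delta_t^2\rangle$. It also gives $\limsup_n\mathbb P(T_R\le T)\le(\bar Q+\lambda C_2/\ell)/R$.

The laws of $\hat t$ and $\hat t+m$ differ by at most $m/T\to0$ in total variation. By the convexity of $d_{\rm BL}$ and Cauchy–Schwarz,
$$d_{\rm BL}\big(y_{\hat t}/r,\ \sqrt b\,NPu\big)\le\frac{2m}T+\langle\Delta_t^2\rangle^{1/2}+2\,\mathbb P(T_R\le T).$$
The left side involves neither $R$ nor $\ell$. Letting $n$, $R$ and $\ell$ tend to infinity in that order bounds its upper limit by $\{\bar Q/(c_1\lambda)\}^{1/2}$. ∎

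### Proof of Corollary 4.1

Let $x_s=\mathbf c^\top(\beta_s-\theta^\star)/r$. The Student interval covers exactly when
$$F=|\bar x|-t^\ast\,\mathrm{sd}(x)/\sqrt S\le0.$$
The variable $F$ is a Lipschitz function of $(G-\theta^\star)/r\in L^1$. Under the Gaussian law in Theorem 4.1, $\bar x$ is independent of $\mathrm{sd}(x)$, and its variance is bounded below uniformly in $b$. Hence $F$ has a bounded density under that law.

Smoothing $1\{F\le0\}$ at scale $\varepsilon\le1$ shows that the two coverages differ by at most $C(d_{\rm BL}/\varepsilon+\varepsilon)$. For $\lambda\ge1$, take $\varepsilon=\lambda^{-1/4}$. The coverage under the Gaussian law was computed in Corollary 3.1(i) and (iii).

For the percentile interval, let $P=I$. In direction $\mathbf c$, the Gaussian law is that of $a\langle\xi,u\rangle$, where $\xi\sim\mathcal N(0,I_S)$ and $a$ lies in a fixed compact subset of $(0,\infty)$. Quantiles are $L^1$-continuous at linear functions of $u$, because the laws of such functions have connected support. Replacing $\xi$ by $\xi+x\mathbf 1$ shifts every quantile by $x$, so the limiting quantiles have no atom at zero. The coverage event does not depend on $a$. The continuous mapping theorem, applied along subsequences on which $a$ converges, completes the proof. ∎
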